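# A Short Proof of Soundness for Conditional Causal Identification under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm CIDP of Jaber, Zhang and Bareinboim takes a partial ancestral graph (PAG) and a conditional causal effect, and attempts to express the effect through the observational distribution. Their main theorem says that every expression it returns is valid for all causal diagrams represented by the PAG. The known proof draws on graphical results developed over three papers. We give a short proof of the full theorem, including the correctness of the subroutine for unconditional effects. The starting point is that a maximal separating set, together with the two nodes it separates, is ancestral in all Markov equivalent graphs at once. This allows a single shortest-path argument to carry confounding information from a diagram to its PAG.

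## 1 Introduction

Observational data typically determine a causal diagram only up to Markov equivalence, and the equivalence class is summarized by a PAG (Richardson and Spirtes, 2002; Zhang, 2008b). To identify a conditional effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ from a PAG is to find one formula for it that holds throughout the class.

For a single diagram, conditional effects were treated by Tian (2004) and Shpitser and Pearl (2006). For PAGs, Jaber et al. (2018, 2019a) developed the routine IDENTIFY for unconditional effects. Jaber et al. (2019b) then built CIDP on top of it and proved it sound (their Theorem 1). Later work gives a complete algorithm for conditional effects (Jaber et al., 2022) and covers selection bias (Chen and Mooij, 2026) and counterfactuals (Park and Lee, 2026).

The obstacle to proving soundness is that the distribution factorizes over the c-components of the unknown diagram, whereas the algorithm inspects collider paths in the PAG. A collider of the diagram may disappear in its ancestral graph, and one that survives may disappear in the PAG. The existing argument handles the two losses in separate stages (Jaber et al., 2018, Prop. 2). We handle them together, by letting the colliders of an inducing path be merely *possible* ancestors of its ends. Our contributions are as follows:

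1. We prove one path lemma that contains both Proposition 1 and Lemma 1 of Jaber et al. (2019b). Its proof uses neither discriminating paths nor orientation rules.

2. We deduce the soundness of CIDP, unmodified, without assuming any result from the papers of Jaber et al.

## 2 Preliminaries

This section fixes notation and lists the standard facts that we use.

**Structural Causal Models.** Fix a recursive structural causal model with independent exogenous variables, discrete observed variables $\mathbf V$, and diagram $\mathcal D$. We make the usual assumption $P(\mathbf v)>0$, under which the quotients formed by the algorithm are defined. Write $\mathrm{pa}(\mathbf A)$ for $\mathbf A$ together with its parents in $\mathcal D$. A set used as a subscript of a graph denotes the induced subgraph. The *c-components* of $\mathcal D_{\mathbf A}$ are the connected components of its bi-directed part.

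**Ancestral Graphs.** In a *collider walk*, both edges at every interior position point into that position. If its ends are distinct, erasing loops turns it into a collider path. An *inducing path* is a collider path whose interior nodes are ancestors of its ends.

The maximal ancestral graph (MAG) $\mathcal M$ of $\mathcal D$ joins two nodes when $\mathcal D$ has an inducing path between them. The edge has an arrowhead at an end exactly when that end is not an ancestor of the other in $\mathcal D$. The graphs $\mathcal M$ and $\mathcal D$ have the same separations, and any two nodes non-adjacent in $\mathcal M$ are separated by some set (Richardson and Spirtes, 2002). The PAG $\mathcal P$ keeps the marks common to all MAGs with these separations and replaces the others by circles. As in Jaber et al. (2019b), MAGs have no undirected edges.

An edge $U\to W$ of $\mathcal P$ is *visible* if no diagram in the class has an inducing path between $U$ and $W$ that is into $U$. Subgraphs inherit visibility from $\mathcal P$. We use three published facts, in which $*$ stands for any mark.

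- **(G1)** In a MAG, $\mathbf Z$ separates $U$ and $W$ if and only if it separates them in the undirected augmented (moral) graph of the subgraph induced by $\mathbf Z\cup\{U,W\}$ and its ancestors (Richardson and Spirtes, 2002, Thm. 3.18).
- **(G2)** If $U\to W$ is visible, then $\mathcal M$ has a collider path into $U$ that starts at a third node not adjacent to $W$, and whose interior nodes are parents of $W$. This is the graphical test for visibility (Zhang, 2008a, Def. 8 and Lemma 10).
- **(G3)** If $U\,{*}\!\!\to W\,{\circ}\!{-}\!{*}\,W'$ in $\mathcal P$, then $U\,{*}\!\!\to W'$. If moreover $U\to W$, the edge between $U$ and $W'$ is not bi-directed (Zhang, 2008b, Lemma A.1).

**Graphical Notions.** If an edge between $U$ and $W$ in $\mathcal P$ is not into $U$, then $U$ is a *possible parent* of $W$, and $W$ a *possible child* of $U$. By the definitions, a parent in $\mathcal D$ is a possible parent, and a possible parent is a parent in some MAG of the class. A *bucket* is a connected component of the circle edges $\circ\!{-}\!\circ$. The following sets are computed in a specified subgraph $\mathcal P_{\mathbf A}$, and each includes $\mathbf K$:

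- $\mathtt{An}(\mathbf K)$ is the closure of $\mathbf K$ under possible parents.
- $\mathtt{Ch}(\mathbf K)$ adds the possible children of $\mathbf K$.
- $\mathtt{Pa}^*(\mathbf K)$ and $\mathtt{Ch}^*(\mathbf K)$ add the possible parents, respectively children, along non-circle edges.
- The *pc-component* $C^{\mathbf K}$ adds the nodes joined to $\mathbf K$ by a collider path with no visible edge.
- The *region* $\mathcal R_{\mathbf K}$ is the union of the buckets meeting $C^{\mathbf K}$. We only need that $C^{\mathbf K}\subseteq\mathcal R_{\mathbf K}\subseteq\mathbf A$.

**Identification in Causal Diagrams.** All expressions are functions of a full assignment $\mathbf v$. For $\mathbf A\subseteq\mathbf V$ and disjoint $\mathbf T,\mathbf Z$, put

$$Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)=\sum_{\mathbf u}P(\mathbf u)\prod_{V_i\in\mathbf A}P(v_i|\mathbf{pa}_i,\mathbf u_i),\qquad Q[\mathbf T|\mathbf Z]=\frac{Q[\mathbf T\cup\mathbf Z]}{\sum_{\mathbf t}Q[\mathbf T\cup\mathbf Z]},$$

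where $\mathbf u$ ranges over exogenous values. The formula shows that $Q[\mathbf A]\ge P(\mathbf v)>0$, and it gives the familiar rules of Tian and Pearl (2002):

- **(Q1)** $Q[\mathbf A]$ depends only on the values of $\mathrm{pa}(\mathbf A)$.
- **(Q2)** $Q[\mathbf A\cup\mathbf A']=Q[\mathbf A]\,Q[\mathbf A']$ if the sets are disjoint and no bi-directed edge of $\mathcal D$ joins them.
- **(Q3)** $\sum_{\mathbf a\setminus\mathbf a'}Q[\mathbf A]=Q[\mathbf A']$ if $\mathrm{pa}(\mathbf A')\cap\mathbf A=\mathbf A'$.

## 3 Unconditional Causal Effects

We first prove the path lemma and then apply it to IDENTIFY.

**Definition 1** (Link). *A link between distinct nodes $U$ and $W$ is a collider walk between them in $\mathcal D$ whose interior nodes belong to $\mathtt{An}(\{U,W\})$, computed in $\mathcal P$.*

Links turn out to behave like inducing paths. For inducing paths, the second claim below is Lemma 9 of Zhang (2008a).

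**Lemma 1.** *If there is a link between $U$ and $W$, then they are adjacent in $\mathcal P$. If the link is into $U$, then their edge is not a visible edge $U\to W$.*

*Proof.* Suppose they are not adjacent. Take an inclusion-maximal set $\mathbf Z$ separating them, and let $\mathbf E=\mathbf Z\cup\{U,W\}$. In any MAG of the class, adding to $\mathbf Z$ a parent of $\mathbf E$ from outside $\mathbf E$ would leave the undirected graph in (G1) unchanged, and so would preserve separation. Separation is the same throughout the class, so by maximality no MAG has such a parent. Hence $\mathbf E$ is closed under possible parents and contains $\mathtt{An}(\{U,W\})$. Erasing loops from the link now gives a collider path in $\mathcal D$ with interior in $\mathbf Z$. This path is open given $\mathbf Z$, a contradiction.

Next, suppose the link is into $U$ and $U\to W$ is visible. Take the path in (G2), with first node $F$, and replace each edge by an inducing path of $\mathcal D$. No arrowhead is lost. Indeed, if an inducing path between $A$ and $B$ begins with $A\to A'$, then by acyclicity $A'$ is $B$ or an ancestor of $B$, so $\mathcal M$ has a tail at $A$. Appending the link therefore gives a collider walk from $F$ to $W$. Since $U$ and the interior nodes of the path in (G2) lie in $\mathtt{An}(\{W\})$, this walk is a link. By the first claim $F$ is adjacent to $W$, contrary to (G2). $\square$

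**Lemma 2** (Path Lemma). *Let $\mathbf S$ be a c-component of $\mathcal D_{\mathbf A}$. Any two distinct nodes $U,W\in\mathrm{pa}(\mathbf S)$ are joined in $\mathcal P$ by a collider path with interior in $\mathbf S$, on which no visible edge has its tail in $\mathbf S$.*

*Proof.* Consider sequences of distinct nodes $U=V_0,\dots,V_k=W$ with $V_1,\dots,V_{k-1}\in\mathbf S$, in which consecutive nodes are joined by a link that is into each of its ends lying in $\mathbf S$. Such a sequence exists, with single edges of $\mathcal D$ as links, because $\mathbf S$ is connected by bi-directed edges. Take a shortest one. By Lemma 1 it is a path in $\mathcal P$ on which no visible edge has its tail in $\mathbf S$.

If an interior node $V_i$ were not a collider in $\mathcal P$, it would be a possible parent of $V_{i-1}$ or $V_{i+1}$. Its two links, both into $V_i$, would then concatenate to a link between $V_{i-1}$ and $V_{i+1}$ with the same end marks. Deleting $V_i$ would give a shorter sequence. $\square$

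**Corollary 1.** *Let $\mathbf S$ be a c-component of $\mathcal D_{\mathbf A}$, let $U,W\in\mathrm{pa}(\mathbf S)\cap\mathbf A$, and work in $\mathcal P_{\mathbf A}$. If $U\in\mathbf S$ or $U\notin\mathtt{Pa}^*(\mathbf S\cup\{W\})$, then $W\in\mathtt{Pa}^*(C^U)$, and $W\in C^U$ when $W\in\mathbf S$. In particular, if $\mathbf S$ meets $\mathbf K\subseteq\mathbf A$, then*

$$\mathbf S\subseteq C^{\mathbf K}\quad\text{and}\quad\mathrm{pa}(\mathbf S)\cap\mathbf A\subseteq\mathtt{Pa}^*(C^{\mathbf K}).\tag{1}$$

*Proof.* Assume $U\ne W$ and take the path of Lemma 2. Only its ends can carry tails, and either hypothesis excludes a visible edge out of $U$. So $W\in C^U$, unless $W\notin\mathbf S$ and the last edge is directed out of $W$. In that case the rest of the path puts the head of this edge in $C^U$. $\square$

We now recall the routine of Jaber et al. (2019a).

> **Algorithm 1: IDENTIFY$(\mathbf C,\mathbf T,q)$**
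>
> 1. Return $1$ if $\mathbf C=\emptyset$, and $q$ if $\mathbf C=\mathbf T$.
> 2. If some bucket $\mathbf B\subseteq\mathbf T\setminus\mathbf C$ has $C^{\mathbf B}\cap\mathtt{Ch}(\mathbf B)\subseteq\mathbf B$ in $\mathcal P_{\mathbf T}$, return IDENTIFY$(\mathbf C,\mathbf T\setminus\mathbf B,(q/f)\sum_{\mathbf b}f)$.
> 3. Otherwise, working in $\mathcal P_{\mathbf C}$, look for a bucket $\mathbf B$ with $\mathbf R_1=\mathcal R_{\mathbf B}\ne\mathbf C$, and fail if there is none. Put $\mathbf R_2=\mathcal R_{\mathbf C\setminus\mathbf R_1}$. Return $I(\mathbf R_1)I(\mathbf R_2)/I(\mathbf R_1\cap\mathbf R_2)$, where $I(\cdot)$ is IDENTIFY$(\cdot,\mathbf T,q)$.

In step 2, the buckets of $\mathcal P_{\mathbf T}$ are put in a partial topological order $\mathbf B_1<\dots<\mathbf B_m$, meaning that each edge between two buckets is into the later one. The set $\mathbf N$ consists of $\mathbf B$ and the nodes joined to it by bi-directed paths in $\mathcal P_{\mathbf T}$, and

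$$f=\prod_{\mathbf B_i\subseteq\mathbf N}q(\mathbf b_i|\mathbf b_1,\dots,\mathbf b_{i-1}).$$

**Proposition 1.** *If IDENTIFY$(\mathbf C,\mathbf V,P)$ returns an expression, that expression equals $Q[\mathbf C]$.*

*Proof.* In every call, $\mathbf T$ is a union of buckets of $\mathcal P$. By induction on the recursion, it suffices to verify the identity behind step 3 and to show that step 2 preserves $q=Q[\mathbf T]$.

*Step 3.* A c-component $\mathbf S$ of $\mathcal D_{\mathbf C}$ either lies in $\mathbf R_1$, or meets $\mathbf C\setminus\mathbf R_1$ and so lies in $\mathbf R_2$ by (1). In either case

$$Q[\mathbf S]\,Q[\mathbf S\cap\mathbf R_1\cap\mathbf R_2]=Q[\mathbf S\cap\mathbf R_1]\,Q[\mathbf S\cap\mathbf R_2].$$

Multiplying over $\mathbf S$ and using (Q2) gives $Q[\mathbf C]\,Q[\mathbf R_1\cap\mathbf R_2]=Q[\mathbf R_1]\,Q[\mathbf R_2]$.

*Step 2.* We need two well-known consequences of (G3).

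(i) *Every edge inside a bucket is a circle edge.* Otherwise it has the form $U\,{*}\!\!\to W$. Applying (G3) along a circle path from $W$ to $U$ would put an arrowhead on the last edge of that path.

(ii) *$\mathbf N$ is a union of buckets.* If $U\leftrightarrow W\,{\circ}\!{-}\!{\circ}\,W'$, then $U\,{*}\!\!\to W'$. By (G3), a tail at $U$ on this edge would forbid $U\leftrightarrow W$, and a circle would force $W\,{*}\!\!\to W'$. So $U\leftrightarrow W'$.

Let $\mathbf H$ be the union of the c-components of $\mathcal D_{\mathbf T}$ that meet $\mathbf B$. We have $\mathbf N\subseteq C^{\mathbf B}$ by definition and $\mathbf H\subseteq C^{\mathbf B}$ by (1). The test in step 2 thus ensures that no node of $\mathbf H\setminus\mathbf B$ has a parent in $\mathbf B$. As in Jaber et al. (2018), (Q2) and (Q3) give

$$Q[\mathbf T\setminus\mathbf B]=Q[\mathbf T\setminus\mathbf H]\,Q[\mathbf H\setminus\mathbf B]=\frac{q}{Q[\mathbf H]}\sum_{\mathbf b}Q[\mathbf H].$$

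It remains to show that $f/Q[\mathbf H]$ does not depend on $\mathbf b$.

Refine the order of the buckets to a topological order of $\mathcal D_{\mathbf T}$. Let $\mathbf T_U$ be the initial segment ending at $U$, and let $\mathbf S_U$ be the c-component of $U$ in $\mathcal D_{\mathbf T_U}$. By (Q3), the conditional of $U$ given its predecessors under $q$ is $q_U=Q[\mathbf T_U]/Q[\mathbf T_U\setminus\{U\}]$. By (Q2) and (Q1), it depends only on $\mathrm{pa}(\mathbf S_U)$. Moreover,

$$f=\prod_{U\in\mathbf N}q_U,\qquad Q[\mathbf H]=\prod_{U\in\mathbf H}q_U.$$

The first equality follows from (ii) and the chain rule. The second product telescopes, since for $U\in\mathbf H$ rule (Q2) lets us replace $\mathbf T_U$ by $\mathbf T_U\cap\mathbf H$. Both $\mathbf N$ and $\mathbf H$ contain $\mathbf B$. So it suffices to show that a node $U\notin\mathbf B$ for which $\mathrm{pa}(\mathbf S_U)$ meets $\mathbf B$ lies in both sets or in neither.

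For $W\in\mathbf S_U$ outside the bucket of $U$, Lemma 2 gives a collider path $\pi_W$ from $U$ to $W$, inside $\mathbf S_U$ and without visible edges. It has no circle edge, as such an edge would be the entire path. By (i), consecutive nodes lie in different buckets. Since $U$ comes last in $\mathbf S_U$, the path is into $U$.

- Suppose $\mathbf S_U$ contains some $W\in\mathbf B$. Then $U\in\mathbf H$. The neighbor of $W$ on $\pi_W$ lies in $C^{\mathbf B}\setminus\mathbf B$, so it is not a possible child of $W$. Thus $\pi_W$ is into both ends, hence bi-directed, and $U\in\mathbf N$.
- Otherwise some $W\in\mathbf S_U\setminus\mathbf B$ has a parent in $\mathbf B$. Then $W\notin C^{\mathbf B}$, so $W\notin\mathbf H$ and $U\notin\mathbf H$. If $U$ were in $\mathbf N$, then $W$ would be outside its bucket by (ii). A bi-directed path from $\mathbf B$ to $U$ followed by $\pi_W$ would then put $W$ in $C^{\mathbf B}$. So $U\notin\mathbf N$. $\square$

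## 4 Conditional Causal Effects

The algorithm of Jaber et al. (2019b) splits a conditional query into blocks, enlarges their conditioning sets, and passes the results to IDENTIFY.

> **Algorithm 2: DECOMPOSE$(\mathbf T,\mathbf Z)$**, working in $\mathcal P_{\mathbf A}$ with $\mathbf A=\mathbf T\cup\mathbf Z$
>
> 1. If $\mathbf T=\emptyset$, return no pairs. Otherwise let $\mathbf K$ consist of one node of $\mathbf T$.
> 2. Put $\mathbf K'=\mathbf A\setminus C^{\mathbf K}$ and $\mathbf J=\mathtt{Pa}^*(C^{\mathbf K})\cap\mathtt{Pa}^*(C^{\mathbf K'})$. If $\mathbf J\not\subseteq\mathbf Z$, add $\mathtt{Ch}^*(\mathbf J\cap\mathbf T)$ to $\mathbf K$ and repeat this step.
> 3. Put $\mathbf T_1=\mathbf T\cap C^{\mathbf K}$ and $\mathbf T_2=\mathbf T\cap\mathbf K'$. Return $\langle\mathbf T_1,\mathcal R_{\mathbf K}\setminus\mathbf T_1\rangle$ and the pairs from DECOMPOSE$(\mathbf T_2,\mathcal R_{\mathbf K'}\setminus\mathbf T_2)$.

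> **Algorithm 3: CIDP$(\mathbf x,\mathbf y,\mathbf z)$**
>
> 1. Put $\mathbf D=\mathtt{An}(\mathbf Y\cup\mathbf Z)\setminus\mathbf Z$, computed in $\mathcal P_{\mathbf V\setminus\mathbf X}$.
> 2. From DECOMPOSE$(\mathbf D,\mathbf Z)$, keep the pairs $\langle\mathbf D_i,\mathbf Z_i\rangle$ with $\mathbf D_i\cap\mathbf Y\neq\emptyset$.
> 3. (DO-SEE) For each kept pair, repeat the following while some bucket $\mathbf B$ of $\mathcal P$ meets $\mathbf D_i\cup\mathbf Z_i$ without being contained in it. Put $\mathbf K=\mathbf B\setminus(\mathbf D_i\cup\mathbf Z_i)$. If $\mathtt{Pa}^*(C^{\mathbf K})\cap\mathbf D_i=\emptyset$ in $\mathcal P_{\mathbf D_i\cup\mathbf Z_i\cup\mathbf K}$, add $\mathbf K$ to $\mathbf Z_i$. Otherwise fail.
> 4. Compute $q_i=$ IDENTIFY$(\mathbf D_i\cup\mathbf Z_i,\mathbf V,P)$ for each kept pair. If no call fails, return $\prod_i\sum_{\mathbf d_i\setminus\mathbf y}\big(q_i/\sum_{\mathbf d_i}q_i\big)$.

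Both the splitting and the enlarging come down to cancelling factors, an idea due to Tian (2004). For $\mathbf T\subseteq\mathbf A$, say that a c-component $\mathbf S$ of $\mathcal D_{\mathbf A}$ *involves* $\mathbf T$ if $\mathrm{pa}(\mathbf S)$ meets $\mathbf T$.

**Lemma 3.** *Let $\mathbf H$ be the union of the c-components of $\mathcal D_{\mathbf A}$ that involve $\mathbf T$. Whenever $\mathbf H\subseteq\mathbf A'\subseteq\mathbf A$,*

$$Q[\mathbf T|\mathbf A'\setminus\mathbf T]=\frac{Q[\mathbf H]}{\sum_{\mathbf t}Q[\mathbf H]}.$$

*Proof.* By (Q2), $Q[\mathbf A']=Q[\mathbf H]\,Q[\mathbf A'\setminus\mathbf H]$. By (Q1), the second factor does not depend on $\mathbf t$, so it cancels. $\square$

**Proposition 2.** *In step 3 of DECOMPOSE, $\mathbf T_1$ and $\mathbf T_2$ are independent under $Q[\mathbf T|\mathbf Z]$, with marginals $Q[\mathbf T_1|\mathcal R_{\mathbf K}\setminus\mathbf T_1]$ and $Q[\mathbf T_2|\mathcal R_{\mathbf K'}\setminus\mathbf T_2]$.*

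*Proof.* Since $\mathbf J\subseteq\mathbf Z$, the set $\mathbf T_1$ avoids $\mathtt{Pa}^*(C^{\mathbf K'})$ and the set $\mathbf T_2$ avoids $\mathtt{Pa}^*(C^{\mathbf K})$. Let $\mathbf S$ be a c-component of $\mathcal D_{\mathbf A}$.

If $\mathbf S$ meets $\mathbf K'$, then by (1) it lies in $C^{\mathbf K'}$ and does not involve $\mathbf T_1$.

Otherwise $\mathbf S\subseteq C^{\mathbf K}$. Suppose there is a node $U\in\mathrm{pa}(\mathbf S)\cap\mathbf T_2$. As $U\notin\mathtt{Pa}^*(C^{\mathbf K})$, Corollary 1 applies to $U$ and every $W\in\mathrm{pa}(\mathbf S)\cap C^{\mathbf K}$. Since $U\in\mathbf K'$, it gives $\mathbf S\subseteq C^{\mathbf K'}$ and $\mathrm{pa}(\mathbf S)\cap C^{\mathbf K}\subseteq\mathtt{Pa}^*(C^{\mathbf K'})$. So again $\mathbf S$ does not involve $\mathbf T_1$.

Let $\mathbf H_j$ be the union of the c-components involving $\mathbf T_j$. We have shown that $\mathbf H_1\subseteq C^{\mathbf K}$, that $\mathbf H_2\subseteq C^{\mathbf K'}$, and that the two are disjoint. As a function of $\mathbf t$, $Q[\mathbf A]$ is therefore proportional to $Q[\mathbf H_1]\,Q[\mathbf H_2]$, where the first factor is free of $\mathbf t_2$ and the second is free of $\mathbf t_1$. This gives independence, with marginals $Q[\mathbf H_j]/\sum_{\mathbf t_j}Q[\mathbf H_j]$. Lemma 3, with $\mathbf A'=\mathcal R_{\mathbf K}$ and $\mathbf A'=\mathcal R_{\mathbf K'}$, puts them in the stated form. $\square$

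**Theorem 1.** *CIDP is sound. That is, for any PAG $\mathcal P$ and disjoint $\mathbf X,\mathbf Y,\mathbf Z$, an expression returned by CIDP equals $P_{\mathbf x}(\mathbf y|\mathbf z)$ in every model whose diagram is represented by $\mathcal P$.*

*Proof.* The set $\mathbf D\cup\mathbf Z$ is closed under parents in $\mathcal D_{\mathbf V\setminus\mathbf X}$. By (Q3), $P_{\mathbf x}(\mathbf d,\mathbf z)=Q[\mathbf D\cup\mathbf Z]$, so $P_{\mathbf x}(\mathbf d|\mathbf z)=Q[\mathbf D|\mathbf Z]$.

By Proposition 2 and induction, the blocks $\mathbf D_i$ produced by DECOMPOSE partition $\mathbf D$ and are independent under this distribution, with marginals $Q[\mathbf D_i|\mathbf Z_i]$. Hence

$$P_{\mathbf x}(\mathbf y|\mathbf z)=\prod_i\sum_{\mathbf d_i\setminus\mathbf y}Q[\mathbf D_i|\mathbf Z_i].$$

Each pair discarded in step 2 contributes the factor $1$.

When the test in step 3 succeeds, (1) shows that no c-component of $\mathcal D_{\mathbf D_i\cup\mathbf Z_i\cup\mathbf K}$ both meets $\mathbf K$ and involves $\mathbf D_i$. Lemma 3 then gives $Q[\mathbf D_i|\mathbf Z_i]=Q[\mathbf D_i|\mathbf Z_i\cup\mathbf K]$, so this step changes no factor.

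Finally, $q_i=Q[\mathbf D_i\cup\mathbf Z_i]$ by Proposition 1, so step 4 returns the displayed product. $\square$

### 4.1 Illustrative Examples

Let $\mathcal D$ consist of $V_1\leftrightarrow V_2\leftrightarrow V_3$ and $V_1\to V_3$. It is its own MAG, and its PAG is a triangle of circle edges. The bi-directed path is not inducing, and its collider survives in the MAG but is lost in the PAG. The very circles that destroy the collider make the path a link, so Lemma 2 replaces it by the edge between $V_1$ and $V_3$.

Next, let $\mathcal D$ be $V_1\leftarrow V_2\leftarrow V_3$, whose PAG has two circle edges. For $Q[V_1,V_3|V_2]$, DECOMPOSE accepts $\mathbf K=\{V_1\}$, with $\mathbf K'=\{V_3\}$. The c-component $\{V_2\}$ meets neither set, yet it involves $V_3$. The second case of Proposition 2 assigns it to the block of $V_3$, and we obtain

$$Q[V_1,V_3|V_2]=Q[V_1|V_2]\,Q[V_3|V_2]=P(v_1|v_2)\,P(v_3|v_2).$$

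### 4.2 Comparison

The argument laid out by Jaber et al. (2019b) uses their Propositions 4–6, their Lemmas 1 and 2, and a further fact taken from the proof of their Proposition 5. Most of these proofs are deferred to a technical report. It also imports the correctness of IDENTIFY, which rests on their Propositions 1–3 and thus on the two-stage passage from diagram to MAG to PAG.

Here Lemmas 1 and 2 make that passage in one stage and treat the members and the parents of a c-component together. The two inclusions in (1) are their Proposition 1 and Lemma 1. One cancellation lemma serves both DECOMPOSE and DO-SEE, and stating the decomposition as an independence justifies the exchange of sum and product. A reader who takes IDENTIFY as given, as the original proof does, can omit our Proposition 1 and fact (G3).

Among recent treatments, Park and Lee (2026, Lemma 4) quote the first inclusion in (1) from Jaber et al. (2019a). Chen and Mooij (2026, App. E.1) devote about nine pages to the soundness of their unconditional algorithm. Their setting is wider than that of Theorem 1, allowing selection bias and background knowledge, and we do not claim to cover it.

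## 5 Conclusion

We have proved the soundness of CIDP and of its subroutine from standard facts about ancestral graphs and the factorization of a causal model. Because maximal separators contain all possible ancestors of the separated pair, a collider that the PAG fails to display can be absorbed into a link. The proof concerns the validity of the returned expressions. Which queries the algorithm answers, including its comparison with the unconditional algorithm in Jaber et al. (2019b, Thm. 2), is a separate question that we have not revisited.

## References

Chen, L. and Mooij, J. M. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.

Jaber, A., Ribeiro, A., Zhang, J., and Bareinboim, E. (2022). Causal identification under Markov equivalence: Calculus, algorithm, and completeness. *NeurIPS 35*.

Jaber, A., Zhang, J., and Bareinboim, E. (2018). Causal identification under Markov equivalence. *UAI*. arXiv:1812.06209.

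Jaber, A., Zhang, J., and Bareinboim, E. (2019a). Causal identification under Markov equivalence: Completeness results. *ICML*.

Jaber, A., Zhang, J., and Bareinboim, E. (2019b). Identification of conditional causal effects under Markov equivalence. *NeurIPS 32*.

Park, M. W. and Lee, S. (2026). Counterfactual identification under Markov equivalence. arXiv:2612.36892.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030.

Shpitser, I. and Pearl, J. (2006). Identification of conditional interventional distributions. *UAI*.

Tian, J. (2004). Identifying conditional causal effects. *UAI*.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Zhang, J. (2008a). Causal reasoning with ancestral graphs. *Journal of Machine Learning Research*, 9:1437–1474.

Zhang, J. (2008b). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896.
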